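# Sharp Limits on Image-Set Inference for Heterogeneity in a Gaussian Shared-Donor Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoshino and Nakakita (2026) report uncertainty about the variance of synthetic Difference-in-Differences effects by taking the image of one confidence ellipsoid for the effect vector. We determine how much any other choice of region can shorten that image when the first-stage error is Gaussian with known covariance.

Let $s$ be the average centered error variance, let $\bar V$ bound the effect variance, and put $q=s/(\bar V+s)$. The minimax median length is $4s/\sqrt q$ for regions of fixed shape and $(1-q)s$ for arbitrary convex regions. For ellipsoids centered at the estimate with a data-dependent metric, it is $\kappa(q)s$, where $\kappa$ is explicit and lies between $4$ and $5.73$. These formulas hold for every covariance matrix, up to a constant times the worst-case standard error of the trace-corrected variance estimator. Convex image sets can therefore fail to shrink when the variance itself is consistently estimable.

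For many i.i.d. effects, equal own-error variances and a low-rank donor covariance, we also find the best limiting lower bound on every continuous measure of dispersion. Convex regions certify the dispersion of the posterior means and no more. Fixed shapes certify only that of an optimal-transport displacement. For Gaussian effects, improving the convex limit on the variance requires exponentially many convex pieces, and we give the exact exponent.

**Key Words:** synthetic control; donor sharing; treatment-effect heterogeneity; projection inference; minimax lower bounds.

## 1 Introduction

A study with many treated states or counties often produces one synthetic-control estimate for each and then asks how much the effects differ. Reuse of donors makes the estimates dependent. Hoshino and Nakakita (2026), henceforth HN, handle the dependence by building one confidence ellipsoid for the centered effect vector. Their primary confidence set for total heterogeneity is the range of the variance over that ellipsoid.

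The answer depends on the shape of the region. In their Medicaid application, the point estimate is $41.7$ squared percentage points. A diagonal metric gives the set $[18.9,92.9]$, and a lightly regularized full-covariance metric gives $[29.5,122.4]$. Their coverage theorem admits many other metrics, including data-dependent ones. We ask how short the set can be made by changing the metric, the center or the entire shape.

A nearest-point calculation shows that there is a limit. Write the effect variance as $V=\|\eta\|^2$, where $\eta$ is the centered effect vector and $\|\cdot\|$ is the root-mean-square norm. Suppose a closed convex region contains $\eta$, and let $x_0$ be its point nearest the origin. The reported lower endpoint is $L=\|x_0\|^2$. Convexity gives $\langle x_0,\eta-x_0\rangle\ge0$, so

$$
\|\eta-x_0\|^2\le V-L. \tag{1}
$$

An accurate lower endpoint thus supplies an accurate estimate of the whole effect vector. Adding treated units can make $V$ easy to estimate while each effect remains noisy. In that case the image of a convex region cannot contract to $V$.

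### 1.1 Contribution and scope

Our first result gives the minimax median length of the image for four classes of regions. It is nonasymptotic and allows any covariance matrix. It identifies a best fixed metric, which is the unweighted one. It also identifies a best data-dependent metric, which compresses the ellipsoid along the estimated effect vector.

Our second result replaces the worst case by a given distribution of effects. We assume many i.i.d. effects, equal own-error variances and a donor covariance of low rank. For convex regions and for fixed shapes, we find the exact limit of the best lower confidence bound on every continuous dispersion measure. One region in each class attains all of these limits. A third result, for Gaussian effects, measures how far a region must depart from convexity to do better.

Throughout, the first-stage weights are prespecified and the errors are Gaussian with known covariance. The lower bounds apply to any method that is valid over a larger family containing this experiment. The constructions are not claimed to cover the non-Gaussian laws that arise at degenerate simplex faces.

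### 1.2 Relation to existing work

HN is the closest work. It proves coverage of image sets and compares metrics numerically, but gives no lower bound on length. The conservatism of projection is well known, and Kaido, Molinari and Stoye (2019) reduce it by calibrating for the target instead of the full vector. Kline, Saggio and Sølvsten (2020) give direct inference for variance components. We keep the requirement that the vector be covered and compute its cost.

Stein (1959) showed that natural statements about a normal mean vector can be misleading about its squared length. The radius of an honest confidence ball was studied by Li (1989), Beran and Dümbgen (1998) and Baraud (2004). A bound on the radius does not bound the image from below, since a large set can lie in a thin spherical shell. Our constant for convex regions is the minimax risk of Pinsker (1980), and we use his Gaussian-prior argument. To our knowledge, the comparison of region classes, the constant for adaptive ellipsoids and the distribution-specific limits are new.

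Several other ideas are borrowed. Donoho (1988) obtained lower confidence bounds by minimizing a functional over a confidence neighborhood. Louis (1984) emphasized that posterior means are underdispersed. Our transport argument resembles that of Bhagoji, Cullina and Mittal (2019) for adversarial classification. The constructions use the sorted partial-sum constraints of SLOPE (Bogdan et al., 2015), Gaussian randomization (Tian and Taylor, 2018; Rasines and Young, 2023), and sorted group averages (Chernozhukov et al., 2025). Theorem 3 uses the volume and covering arguments of Shannon (1959) and Wyner (1967).

## 2 Image Sets in a Gaussian Shared-Donor Experiment

### 2.1 Target and first-stage representation

There are $G$ treated groups. As in HN, the first-stage error consists of an own-group term $u$ and a shared term $W_D=Dv$. Here $D$ is the donor-loading matrix and $v$ collects the donor shocks.

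Let $M=I-G^{-1}\mathbf 1\mathbf 1^\top$. On $\mathbb R^G$ we use $\langle x,y\rangle=G^{-1}x^\top y$ and its norm $\|\cdot\|$.

**Assumption 1 (Gaussian experiment).** We observe $\widehat\tau=\mu+u-W_D$, where $\mu\in\mathbb R^G$ is unrestricted. The error is $N(0,\Sigma^\tau)$, with $\Sigma^\tau$ known and $M\Sigma^\tau M\ne0$.

Put

$$
\eta=M\mu,\qquad Y=M\widehat\tau,\qquad Z=Y-\eta,\qquad V=\|\eta\|^2 .
$$

Thus $V$ is HN's total heterogeneity at the sampling center. With $\Sigma=G^{-1}M\Sigma^\tau M$, define

$$
s=\operatorname{tr}\Sigma,\qquad f=(\operatorname{tr}\Sigma^2)^{1/2},\qquad \lambda=\lambda_{\max}(\Sigma).
$$

These satisfy $\lambda\le f\le\sqrt{\lambda s}$. The trace-corrected estimator $\widehat V=\|Y\|^2-s$ is unbiased for $V$, with variance $4\langle\eta,\Sigma\eta\rangle+2f^2$.

### 2.2 Classes of regions

**Definition 1 (Valid region and image length).** A region $C\subset\operatorname{range}(M)$ may depend measurably on $\widehat\tau$ and on independent auxiliary randomness. It is *valid* if $P_\mu(\eta\in C)\ge1-\alpha$ for every $\mu$. Its lower endpoint and image length are

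$$
L(C)=\inf_{x\in C}\|x\|^2,\qquad \operatorname{len}(C)=\sup_{x\in C}\|x\|^2-L(C).
$$

An empty region has length zero and lower endpoint $+\infty$.

**Definition 2 (Classes).** We distinguish four classes of valid regions.

- **fix:** $C=Y-K$ for a nonrandom Borel set $K$, which need not be convex.
- **ell:** $C=\{x:\langle x-Y,Q(x-Y)\rangle\le1\}$, where $Q$ is positive definite and may depend on the data.
- **cvx:** $C$ is convex, with no restriction on its center or shape.
- **all:** $C$ is unrestricted.

When the covariance is known, both metrics used by HN give fixed shapes. The class ell is the finite-sample counterpart of the data-dependent metrics in their Theorem 1(iii). The class cvx includes every region defined by simultaneous intervals for linear contrasts, even contrasts chosen from the data.

For a class $\mathcal K$ and a bound $\bar V>0$, the minimax median length is

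$$
\mathcal R_{\mathcal K}=\inf_{C\in\mathcal K}\ \sup_{\mu:\,\|M\mu\|^2\le\bar V}\operatorname{Med}_\mu\{\operatorname{len}(C)\}.
$$

## 3 Sharp Limits on Image-Set Inference

### 3.1 Minimax length under an arbitrary covariance

For $0\le q\le1$, define

$$
\kappa(q)=\inf_{a>1}\ \max_{0\le c\le1}\left\{2a(1+c)+(1-c^2)\,\frac{a^2(1-qa^2)}{a^2-1}\right\}. \tag{2}
$$

**Theorem 1 (Minimax image length).** *Suppose Assumption 1 holds and $0<\alpha<1/4$. Put*

$$
q=\frac{s}{\bar V+s},\qquad r=\sqrt{\lambda\bar V}+f .
$$

*(i) There is a constant $C_\alpha$, depending only on $\alpha$, such that $|\mathcal R_{\mathcal K}-\Psi_{\mathcal K}|\le C_\alpha r$ for each class, where*

$$
\Psi_{\rm fix}=\frac{4s}{\sqrt q},\qquad
\Psi_{\rm ell}=\kappa(q)\,s,\qquad
\Psi_{\rm cvx}=(1-q)\,s,\qquad
\Psi_{\rm all}=0 .
$$

*The upper bounds are achieved by nonrandomized regions that do not depend on $\bar V$.*

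*(ii) The function $\kappa$ is nonincreasing, $\kappa(1)=4$, and*

$$
\lim_{q\downarrow0}\kappa(q)=\rho^2+3\rho=5.729\ldots,
$$

*where $\rho$ is the real root of $\rho^3=\rho+1$.*

*(iii) Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|Z\|$. Then*

$$
4c_\alpha\sqrt{\bar V}\le\mathcal R_{\rm fix}\le4c_\alpha\sqrt{\bar V}+4c_\alpha^2 ,
$$

*and the ball $\{x:\|x-Y\|\le c_\alpha\}$ achieves the upper bound.*

*Proof.* See Supplementary Appendix B.1.

The remainder $r$ has the order of the largest standard deviation of $\widehat V$ over the parameter set. Thus $\Psi_{\mathcal K}$ is the additional cost of reporting the image of a region from class $\mathcal K$. For fixed $\bar V/s$, the remainder is negligible relative to $s$ as the effective rank $s/\lambda$ grows. When $\bar V=s$, the four leading terms are approximately $5.66\bar V$, $4.64\bar V$, $0.5\bar V$ and $0$.

When the signal is strong, a data-dependent metric reduces the leading term from about $4\sqrt{s\bar V}$ to about $5.73s$. The ellipsoid that does so is rotationally symmetric about the direction of $Y$. Ignoring the remainder, its semi-axis along $Y$ is about $\rho s/\|Y\|$, and its other semi-axes are about $(\rho^3s)^{1/2}$.

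Part (iii) addresses HN's own asymptotic sequence, in which $G$ is fixed and the covariance shrinks. There $c_\alpha\to0$, so the unweighted ball is first-order minimax among all fixed shapes. This holds however strongly the donors correlate the estimates.

**Remark 1 (The loss persists without a donor floor).** Let own errors and donor shocks be independent, with fixed variances $\sigma^2$ and $\sigma_D^2$. Let the rows of $D$ lie in the simplex, with average $\bar d$. The squared operator norm of $D$ is at most the product of its largest row and column sums, so

$$
\lambda\le\frac{\sigma^2}{G}+\sigma_D^2\max_h\bar d_h,
\qquad
s=\sigma^2\Big(1-\frac1G\Big)+\frac{\sigma_D^2}{G}\operatorname{tr}(D^\top MD).
$$

Suppose $G\to\infty$ and $\max_h\bar d_h\to0$, with $\bar V$ fixed. Then $r\to0$ and $\widehat V$ is consistent. Yet $s$ stays bounded away from zero if $\sigma>0$. It also does so if $\sigma_D>0$ and each row has at most a fixed number $J$ of positive weights, because $G^{-1}\operatorname{tr}(D^\top MD)\ge1/J-\max_h\bar d_h$. In either case, no valid convex region has worst-case median image length tending to zero.

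**Remark 2 (Whitening).** If $\Sigma$ is nonsingular on $\operatorname{range}(M)$, the full-covariance ellipsoid has a semi-axis $x$ with $\|x\|^2=\lambda\chi^2_{G-1,1-\alpha}$. It contains $Y$ and $Y\pm x$, so its image length is at least $\|x\|^2$. If differential donor loadings keep $\lambda$ bounded away from zero, that length grows at least linearly in $G$.

### 3.2 Limits for a given distribution of effects

We next show that the loss is not confined to a least favorable distribution. Validity is still required for every fixed $\mu$. A distribution of effects is used only to evaluate performance.

**Assumption 2 (Many treated groups).** Assumption 1 holds along a sequence with $G\to\infty$. The errors $u\sim N(0,\sigma^2I)$ and $W_D\sim N(0,\Sigma_D)$ are independent with known covariances, $\sigma>0$ is fixed, and

$$
\operatorname{rank}\Sigma_D=o(G),\qquad \operatorname{tr}\Sigma_D=O(G).
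$$

Performance is evaluated with $\mu_1,\ldots,\mu_G$ i.i.d. from a law $\pi$, independently of the errors. This law has mean zero and variance $V_\pi\in(0,\infty)$.

A fixed donor pool with simplex weights satisfies the two covariance conditions. The donor noise need not vanish.

Let $X=\mu+u$, let $F$ be the distribution function of $X_1$, and let $\Phi$ be the standard normal distribution function. Define

$$
t_{\rm cvx}(x)=E(\mu_1\mid X_1=x),\qquad
t_{\rm fix}(x)=x-\sigma\Phi^{-1}\{F(x)\}.
$$

The first map is the posterior mean. The second is the displacement in the monotone transport of $F$ to $N(0,\sigma^2)$. Let $\pi_{\mathcal K}$ be the law of $t_{\mathcal K}(X_1)$. Both maps act on vectors coordinatewise.

**Definition 3 (Dispersion measure).** A dispersion measure is a real function $\phi$ on mean-zero laws with finite variance that is nondecreasing in the convex order and continuous in the Wasserstein distance $\mathcal W_2$. For a centered vector $x$, write $\phi(x)$ for its value at the empirical law of the coordinates. Put $\underline\phi(C)=\inf_{x\in C}\phi(x)$.

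Examples are the variance, the Gini mean difference and the mean of the top decile. Another is

$$
\phi_\chi(\nu)=\min_c\int(|x-c|-\chi)_+^2\,d\nu(x).
$$

This is the smallest effect variance compatible with a mismatch of at most $\chi$ in each group. It gives HN's causal lower value when the groups have a common mismatch bound.

**Theorem 2 (What a region can certify).** *Suppose Assumption 2 holds and $0<\alpha<1$. Let $\mathcal K\in\{{\rm cvx},{\rm fix}\}$.*

*(i) Every sequence of regions in $\mathcal K$ satisfies, for every $\varepsilon>0$,*

$$
\liminf_{G\to\infty}P\big[\operatorname{dist}\{Mt_{\mathcal K}(X),C\}\le\varepsilon\big]\ge1-\alpha .
$$

*Consequently, for every dispersion measure $\phi$,*

$$
\limsup_{G\to\infty}P\{\underline\phi(C)>\phi(\pi_{\mathcal K})+\varepsilon\}\le\alpha .
$$

*(ii) There is one sequence of regions in $\mathcal K$, randomized when $\mathcal K={\rm cvx}$, such that for all $\pi$, $\phi$ and $\varepsilon>0$,*

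$$
P\{\underline\phi(C)\ge\phi(\pi_{\mathcal K})-\varepsilon\}\to1 .
$$

*(iii) There is one sequence of valid regions, without a shape restriction, such that $P\{L(C)\ge V_\pi-\varepsilon\}\to1$ for all $\pi$ and $\varepsilon>0$.*

*Proof.* See Supplementary Appendix B.2.

For the variance, the best limiting lower endpoints are as follows.

| Class | General $\pi$ | Gaussian $\pi$ |
|---|---|---|
| Unrestricted | $V_\pi$ | $V_\pi$ |
| Convex | $V_\pi-E\operatorname{Var}(\mu_1\mid X_1)$ | $V_\pi^2/(V_\pi+\sigma^2)$ |
| Fixed shape | $\mathcal W_2^2\{F,N(0,\sigma^2)\}$ | $(\sqrt{V_\pi+\sigma^2}-\sigma)^2$ |

The convex limit is strictly below $V_\pi$ for every nondegenerate $\pi$. For Gaussian effects with $V_\pi=\sigma^2$, convex regions certify half of the variance and fixed shapes about 17 percent. None of the limits depends on $\Sigma_D$.

**Remark 3 (Explained share).** Add $\beta\widetilde z$ to the effects, where $\beta\ne0$ and $\widetilde z$ is a nonrandom centered moderator with $\|\widetilde z\|=1$. The explained share tends to $\beta^2/(\beta^2+V_\pi)$. Apply part (i) to $C-\beta\widetilde z$, and note that $\langle\widetilde z,t_{\mathcal K}(X)\rangle\to_p0$. With limiting probability at least $1-\alpha$, the region contains a vector whose explained share is arbitrarily close to

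$$
\frac{\beta^2}{\beta^2+\operatorname{Var}(\pi_{\mathcal K})}.
$$

This exceeds the true limit, so the image set for $R^2$ does not contract either.

### 3.3 Unions of convex sets

One might try to avoid (1) by reporting a union of several convex regions. The next result gives the exact return on the number of pieces.

**Theorem 3 (Number of convex pieces).** *Suppose Assumption 2 holds with $\pi=N(0,V_\pi)$, and let $0<\alpha<1$ and $\gamma\ge0$. Put*

$$
L_\gamma=V_\pi-e^{-2\gamma}\frac{V_\pi\sigma^2}{V_\pi+\sigma^2}.
$$

*(i) If each $C$ is valid and is a union of at most $e^{\gamma G}$ data-dependent convex sets, then $\limsup P\{L(C)>L_\gamma+\varepsilon\}\le\alpha$ for every $\varepsilon>0$.*

*(ii) Some such sequence, not depending on $V_\pi$, satisfies $P\{L(C)\ge L_\gamma-\varepsilon\}\to1$ for every $\varepsilon>0$.*

*Proof.* See Supplementary Appendix B.3.

A subexponential number of pieces gains nothing in the limit. Halving the gap between the lower endpoint and $V_\pi$ takes $2^{G/2+o(G)}$ pieces.

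## 4 Discussion

In the Gaussian experiment, HN's image sets can be improved in three stages. The unweighted ball is minimax among fixed shapes, up to the stated remainder. Compressing it along the estimate reduces the leading term from order $\sqrt{s(\bar V+s)}$ to order $s$. Allowing any center and convex shape reduces it to the minimax risk for estimating the effect vector. No convex region goes further.

One joint region can still serve linear and quadratic summaries if convexity is dropped. The ball and the shell in Appendix B.1 cover $\eta$ on the same event, so their intersection is valid and has median image length $O(r)$.

The leading terms in Theorem 1(i) are informative when the centered covariance has large effective rank. HN report $s/\lambda=1.61$ for their 18 jurisdictions, so those terms give no numerical conclusion about their Medicaid sets. We have not determined the analogue of Theorem 2 for unequal own-error variances, or the cost of estimating the covariance.

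# Supplementary Material

Appendix A contains three auxiliary lemmas. Appendix B proves the theorems.

## A Auxiliary Results

### A.1 A planar extremal problem

In this subsection, an ellipse is a set $E=\{z\in\mathbb R^2:z_1^2/A^2+z_2^2/B^2\le1\}$ with $A,B>0$. Let $\operatorname{osc}(E)$ be the maximum minus the minimum of $(1+z_1)^2+z_2^2$ on $E$. For $0<q<1$, put

$$
z^q=\big(q,\sqrt{q(1-q)}\big),\qquad
\Lambda_q=\{z:z_1^2+z_2^2\le q,\ |z_1|\le q\}.
$$

**Lemma A.1.**

*(i) The minimum of $\operatorname{osc}(E)$ over ellipses containing $z^q$ is $q\kappa(q)$. It is attained by an ellipse $E_q\supset\Lambda_q$.*

*(ii) Theorem 1(ii) holds. On $(0,1]$, $\kappa(q)\le\min(6,4/\sqrt q)$ and $q\kappa(q)$ is nondecreasing.*

*(iii) For $t\ge1$, $\operatorname{osc}(tE)\le t^2\operatorname{osc}(E)$.*

*Proof.* For part (i), decrease $B$ until $z^q$ is on the boundary. This cannot increase the oscillation. If now $B<A$, then $A\ge\sqrt q$. The disc of radius $\sqrt q$ contains $z^q$ and has its two extreme values on its horizontal diameter, which lies in $E$. The disc is therefore at least as good, and we may assume $B\ge A$.

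The remaining ellipses are parametrized by

$$
A=qa,\qquad B^2=\frac{q(1-q)a^2}{a^2-1},\qquad 1<a\le q^{-1/2}.
$$

Each contains $\Lambda_q$, because

$$
\frac{z_1^2}{A^2}+\frac{z_2^2}{B^2}=\frac{z_1^2+z_2^2}{B^2}+z_1^2\Big(\frac1{A^2}-\frac1{B^2}\Big)
$$

is maximized over $\Lambda_q$ at $z^q$.

Since $A<1$, the minimum of $(1+z_1)^2+z_2^2$ on $E$ is $(1-A)^2$. The maximum occurs at a boundary point $(Ac,B\sqrt{1-c^2})$ with $0\le c\le1$. Hence

$$
\operatorname{osc}(E)=\max_{0\le c\le1}\{2A(1+c)+(B^2-A^2)(1-c^2)\}=q\,h(q,a),
$$

where $h(q,a)$ denotes the inner maximum in (2). For $a\ge q^{-1/2}$ we have $h(q,a)=4a$, so values $a>q^{-1/2}$ do not affect the infimum. Also $h(q,a)\to\infty$ as $a\downarrow1$. The infimum is thus attained, and we let $E_q$ correspond to the smallest minimizer.

For part (ii), $h(q,a)$ is nonincreasing in $q$, and $h(1,a)=4a$. This gives monotonicity of $\kappa$ and $\kappa(1)=4$. The choice $a=q^{-1/2}$ gives $\kappa(q)\le4/\sqrt q$. If $q<q'<1$, then $z^q\in\Lambda_{q'}\subset E_{q'}$, so $q\kappa(q)\le q'\kappa(q')\le4=\kappa(1)$.

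At $q=0$, put $\zeta=a^2/(a^2-1)$. If $\zeta\le a$, then $a\ge(1+\sqrt5)/2$ and $h(0,a)=4a>6$. Otherwise the maximizing $c$ is $a/\zeta$, and

$$
h(0,a)=2a+\zeta+\frac{a^2}{\zeta}=a^2+2a+\frac1{a^2-1}.
$$

The last expression is strictly convex on $a>1$. Since $\rho^2-1=1/\rho$, its derivative at $\rho$ is $2(\rho+1-\rho^3)=0$. Also $\rho<(1+\sqrt5)/2$. Thus $\kappa(0)=\rho^2+3\rho<6$.

Because $h(q,a)\ge4a$, only $a\le3/2$ matters in (2). The inequality $h(q,a)\ge(1-qa^2)h(0,a)$ then gives $\kappa(q)\to\kappa(0)$ as $q\downarrow0$.

For part (iii), put $\psi(z)=2z_1+z_1^2+z_2^2$. Then $\operatorname{osc}(E)=\max_E\psi+\max_E(-\psi)$, and both terms are nonnegative. The first maximum occurs where $z_1\ge0$, and there $\psi(tz)\le t^2\psi(z)$. For every $z$, $-\psi(tz)\le-t\psi(z)$. The claim follows. ∎

### A.2 An observable error bound

Let $k=\sqrt{3/\alpha}$ and define the statistic

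$$
\Delta=2k\sqrt\lambda\,\Big\{2k\sqrt\lambda+(\widehat V_++kf)^{1/2}\Big\}+kf .
$$

**Lemma A.2.** *Under Assumption 1, for every $\mu$ there is an event of probability at least $1-\alpha$ on which*

$$
\|Z\|^2\le s+kf,\qquad |\langle Y,Z\rangle-s|\le\Delta,\qquad |\widehat V-V|\le\Delta, \tag{3}
$$

*and $\Delta\le C'_\alpha(\sqrt{\lambda V}+f)$, where $C'_\alpha$ depends only on $\alpha$.*

*Proof.* By Chebyshev's inequality, with probability at least $1-3/k^2$,

$$
|\langle\eta,Z\rangle|\le k\sqrt{\lambda V},\qquad \big|\|Z\|^2-s\big|\le kf .
$$

On this event, both $|\widehat V-V|$ and $|\langle Y,Z\rangle-s|$ are at most $2k\sqrt{\lambda V}+kf$. Solving $V-2k\sqrt{\lambda V}\le\widehat V_++kf$ gives

$$
\sqrt V\le2k\sqrt\lambda+(\widehat V_++kf)^{1/2},
$$

which proves (3). Finally, $\widehat V_+\le(\sqrt V+k\sqrt\lambda)^2+kf$. Substituting this in $\Delta$ and using $\lambda\le f$ gives the last claim. ∎

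### A.3 Partial sums and the convex order

For a mean-zero law $\nu$ with quantile function $Q_\nu$, put

$$
\mathcal L_\nu(p)=\int_{1-p}^1Q_\nu(t)\,dt .
$$

This function is concave and vanishes at $0$ and $1$. For mean-zero laws, $\nu$ precedes $\nu'$ in the convex order if and only if $\mathcal L_\nu\le\mathcal L_{\nu'}$ (Shaked and Shanthikumar, 2007, Section 3.A). For the empirical law of a centered vector $x$,

$$
\mathcal L_x(j/G)=\max_{|S|=j}\langle\mathbf 1_S,x\rangle, \tag{4}
$$

and $\mathcal L_x$ is linear between these points.

**Lemma A.3.** *Let $\nu$ be nondegenerate, with mean zero and finite variance, and let $\phi$ be a dispersion measure. For every $\varepsilon>0$ there is $\delta>0$ such that every mean-zero, finite-variance law $\nu'$ with $\mathcal L_{\nu'}\ge\mathcal L_\nu-\delta$ satisfies $\phi(\nu')\ge\phi(\nu)-\varepsilon$.*

*Proof.* Average $Q_\nu$ over each of $J$ equal subintervals of $(0,1)$ and multiply by $1-1/J$. Let $\nu_J$ be the resulting law. Its quantile function converges to $Q_\nu$ in $L^2$, so we can fix $J\ge2$ with $\phi(\nu_J)\ge\phi(\nu)-\varepsilon$.

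Nondegeneracy gives $\mathcal L_\nu>0$ on $(0,1)$. Take $\delta=J^{-1}\min_{0<j<J}\mathcal L_\nu(j/J)$. Then $\mathcal L_{\nu'}\ge\mathcal L_{\nu_J}$ at every $j/J$. The former function is concave and the latter is linear between these points, so the inequality holds everywhere. Hence $\phi(\nu')\ge\phi(\nu_J)$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Part (ii) is contained in Lemma A.1. For part (i) we use

$$
\frac f{\sqrt q}\le f\sqrt{\bar V/s}+f\le r, \tag{5}
$$

which follows from $f^2\le\lambda s$.

**Upper bounds in part (i).** Each region below contains $\eta$ on the event in Lemma A.2 and is therefore valid. When $V\le\bar V$, the same event gives

$$
\Delta\le C'_\alpha r,\qquad \|Y\|^2\le\bar V+s+\Delta .
$$

Its probability exceeds $1/2$, so it suffices to bound the length on that event.

*Unrestricted regions.* The shell $\{x:|\|x\|^2-\widehat V|\le\Delta\}$ has length at most $2\Delta$.

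*Convex regions.* Take

$$
C=\{x:\langle Y,x\rangle\ge\widehat V-\Delta,\ \|x\|^2\le\widehat V+\Delta\}.
$$

It contains $\eta$ by (3), since $\langle Y,\eta\rangle=\|Y\|^2-\langle Y,Z\rangle$. Put $w=\widehat V-\Delta\le\bar V$. If $w\le0$, the length is at most $2\Delta$. Otherwise $L(C)\ge w^2/\|Y\|^2$ and $\|Y\|^2=w+s+\Delta$. Thus

$$
\operatorname{len}(C)\le2\Delta+\frac{w(s+\Delta)}{w+s+\Delta}\le\frac{\bar Vs}{\bar V+s}+3\Delta=\Psi_{\rm cvx}+3\Delta .
$$

*Ellipsoids.* Put $\bar s=s+\Delta$ and $\widehat q=\bar s/\|Y\|^2$. If $\widehat q\ge1$, take the ball of radius $\sqrt{\bar s}$ about $Y$. Its length is at most $4\bar s\le\kappa(q)\bar s$.

If $\widehat q<1$, align the first axis of $E_{\widehat q}$ with $Y$ and give every orthogonal direction the second semi-axis. Scale by $\|Y\|$ and center at $Y$. Since $E_{\widehat q}\supset\Lambda_{\widehat q}$, this ellipsoid contains every $Y-z$ with $\|z\|^2\le\bar s$ and $|\langle Y,z\rangle|\le\bar s$. By (3), it contains $\eta$. Its length is at most $\|Y\|^2\widehat q\kappa(\widehat q)=\bar s\kappa(\widehat q)$, and

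$$
\widehat q\ge\frac{s+\Delta}{\bar V+s+\Delta}\ge q .
$$

In both cases, $\operatorname{len}(C)\le\kappa(q)\bar s\le\Psi_{\rm ell}+6\Delta$.

*Fixed shapes.* A ball of radius $c$ about $Y$ has length

$$
(\|Y\|+c)^2-(\|Y\|-c)_+^2\le4c\max(\|Y\|,c). \tag{6}
$$

Take $c^2=s+kf$. Since $\Delta\ge kf$, the length is at most

$$
4\sqrt{(s+kf)(\bar V+s+\Delta)}
\le\Psi_{\rm fix}\Big\{1+\frac{kf}{2s}+\frac{\Delta}{2(\bar V+s)}\Big\}
\le\Psi_{\rm fix}+2kr+2\Delta .
$$

**Lower bounds in part (i).** The bound for unrestricted regions is trivial. For the others, now let $k^2=7/(1/4-\alpha)$ and set

$$
V_0=\frac{\bar V}{1+kf/s},\qquad q_0=\frac s{V_0+s}.
$$

Write $\Psi^0_{\mathcal K}$ for $\Psi_{\mathcal K}$ with $q_0$ in place of $q$. We have $q\le q_0\le(1+kf/s)q$ and

$$
\Psi^0_{\mathcal K}\ge\frac{\Psi_{\mathcal K}}{1+kf/s}.
$$

For ellipsoids this follows from monotonicity of $q\kappa(q)$, and for the other two classes from their formulas. Since $\Psi_{\mathcal K}\le4s/\sqrt q$, inequality (5) gives

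$$
\Psi^0_{\mathcal K}\ge\Psi_{\mathcal K}-4kr. \tag{7}
$$

Draw $\mu\sim N\{0,(V_0/s)\Sigma^\tau\}$ independently of the error. Then $\mu-(1-q_0)\widehat\tau$ is independent of $\widehat\tau$ and has covariance $(1-q_0)\Sigma^\tau$. Define $Z_0,Z_1,Z_2$ by

$$
\eta=\sqrt{V_0/s}\,Z_0,\qquad Y=Z_1/\sqrt{q_0},\qquad \eta=(1-q_0)Y+\sqrt{1-q_0}\,Z_2 .
$$

Each $Z_i$ has the law of $Z$, and $Z_2$ is independent of $\widehat\tau$ and the auxiliary randomness. Let $\Gamma$ be the event

$$
\big|\|Z_i\|^2-s\big|\le kf\quad(i=0,1,2),\qquad |\langle Z_1,Z_2\rangle|\le kf .
$$

Chebyshev's inequality gives $P(\Gamma)\ge1-7/k^2$. On $\Gamma$ we have $\|\eta\|^2\le\bar V$.

For each class we bound the length on the intersection of $\Gamma$ with an event of probability at least $1-2\alpha$. That intersection has probability at least $3/4-\alpha>1/2$. Averaging over the prior, some fixed $\mu$ with $\|M\mu\|^2\le\bar V$ satisfies the bound with probability greater than $1/2$. The bound then applies to its median.

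*Fixed shapes.* Validity means $P(Z\in K)\ge1-\alpha$. Thus both $Z_1$ and $-Z_1$ lie in $K$ with probability at least $1-2\alpha$. Then $C$ contains $(1\pm\sqrt{q_0})Y$, and on $\Gamma$,

$$
\operatorname{len}(C)\ge4\sqrt{q_0}\,\|Y\|^2=\frac{4\|Z_1\|^2}{\sqrt{q_0}}\ge\Psi^0_{\rm fix}-4kr .
$$

*Convex regions.* Changing the sign of $Z_2$ preserves its joint law with $(Y,C)$. By validity, with probability at least $1-2\alpha$,

$$
(1-q_0)Y\pm\sqrt{1-q_0}\,Z_2\in C\quad\text{for both signs}. \tag{8}
$$

A convex region also contains the midpoint. The parallelogram identity gives, on $\Gamma$,

$$
\operatorname{len}(C)\ge(1-q_0)\|Z_2\|^2\ge\Psi^0_{\rm cvx}-kr .
$$

*Ellipsoids.* Put $\delta=kf/(s\sqrt{q_0})$, so that $s\delta\le kr$ by (5). If $\delta>1/4$, then $\Psi^0_{\rm ell}\le6s\le24kr$, and there is nothing to prove. Suppose $\delta\le1/4$, and work on the intersection of $\Gamma$ and (8).

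The set $C-Y$ is convex and symmetric. It therefore contains the parallelogram with vertices

$$
\pm\sqrt{q_0}\,Z_1\pm\sqrt{1-q_0}\,Z_2 .
$$

Write $Z_2=bZ_1+Z_\perp$ with $Z_\perp$ orthogonal to $Z_1$. On $\Gamma$,

$$
|b|\le\frac{kf}{s-kf}\le2\delta\sqrt{q_0},
\qquad
\|Z_\perp\|^2\ge s-2kf\ge(1-2\delta)^2\|Z_1\|^2 .
$$

The first inequality shows that the parallelogram contains the four points

$$
(1-2\delta)\big(\pm\sqrt{q_0}\,Z_1\pm\sqrt{1-q_0}\,Z_\perp\big).
$$

Use orthogonal coordinates along $Z_1$ and $Z_\perp$, measured in units of $\|Y\|$. By the second inequality and convexity, the section of $C-Y$ by this plane contains

$$
t\big(\pm q_0,\ \pm\sqrt{q_0(1-q_0)}\big),\qquad t=(1-2\delta)^2 .
$$

The section has the form $\{Q_{11}z_1^2+2Q_{12}z_1z_2+Q_{22}z_2^2\le1\}$. Let $E$ be the ellipse obtained by deleting the cross term. Averaging the constraint over the two signs of $z_2$ shows that $tz^{q_0}\in E$.

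For each $z\in E$, at least one of $(z_1,z_2)$ and $(z_1,-z_2)$ belongs to the original section. Both correspond to vectors of squared norm $\|Y\|^2\{(1+z_1)^2+z_2^2\}$. Therefore $\operatorname{len}(C)\ge\|Y\|^2\operatorname{osc}(E)$. Applying Lemma A.1(iii) and then (i) to $t^{-1}E$ gives

$$
\operatorname{len}(C)\ge\|Y\|^2t^2q_0\kappa(q_0)
\ge(1-2\delta)^4(1-\delta)\kappa(q_0)s
\ge\Psi^0_{\rm ell}-54kr .
$$

Together with (7), these three bounds prove part (i).

**Part (iii).** With probability at least $1-\alpha$, $\|Y\|\le\sqrt{\bar V}+c_\alpha$. The upper bound follows from (6).

For the lower bound, take distinct $z,z'\in K$, labeled so that $\|z\|\ge\|z'\|$. At $\eta=\sqrt{\bar V}(z'-z)/\|z'-z\|$,

$$
\operatorname{len}(C)\ge\|Y-z\|^2-\|Y-z'\|^2
\ge2\sqrt{\bar V}\,\|z'-z\|+2\langle Z,z'-z\rangle .
$$

The last term is a centered Gaussian variable. Hence the worst-case median is at least $2\sqrt{\bar V}\operatorname{diam}K$.

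Let $\bar K$ be the closed convex hull of $K$. The Gaussian law is symmetric and log-concave, so

$$
P\{Z\in\tfrac12(\bar K-\bar K)\}\ge P(Z\in\bar K)^{1/2}P(Z\in-\bar K)^{1/2}\ge1-\alpha .
$$

The set $\frac12(\bar K-\bar K)$ lies in the ball of radius $\frac12\operatorname{diam}K$ about zero. Thus $\operatorname{diam}K\ge2c_\alpha$. ∎

### B.2 Proof of Theorem 2

**Part (i).** For a fixed shape, put $u'_g=\sigma\Phi^{-1}\{F(X_g)\}$. These variables are i.i.d. $N(0,\sigma^2)$ and independent of $W_D$. Thus $M(u'-W_D)$ has the law of $Z$ and belongs to $K$ with probability at least $1-\alpha$. On that event, $C$ contains

$$
Y-M(u'-W_D)=Mt_{\rm fix}(X).
$$

For a convex region, put $m=Mt_{\rm cvx}(X)$. Condition on $X$, $W_D$ and the auxiliary randomness, which together determine $C$. The $\mu_g$ are then independent, with means $t_{\rm cvx}(X_g)$ and variances $\varsigma_g^2=\operatorname{Var}(\mu_g\mid X_g)$.

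Suppose $C$ is nonempty and $\operatorname{dist}(m,C)>\varepsilon$. Projection onto its closure gives a centered unit vector $a$ with $\langle a,x-m\rangle>\varepsilon$ for all $x\in C$. By Chebyshev's inequality, the conditional probability that $\eta\in C$ is at most

$$
\frac{\max_g\varsigma_g^2}{G\varepsilon^2}.
$$

This tends to zero in probability because the $\varsigma_g^2$ are i.i.d. and integrable. Hence $P\{\eta\in C,\ \operatorname{dist}(m,C)>\varepsilon\}\to0$, and validity gives the first claim.

In both cases, the empirical law of $Mt_{\mathcal K}(X)$ converges in probability to $\pi_{\mathcal K}$ in $\mathcal W_2$. The $\mathcal W_2$ distance between the empirical laws of $x$ and $y$ is at most $\|x-y\|$. Continuity of $\phi$ gives the second claim.

**Preliminaries for parts (ii) and (iii).** The map $t_{\rm cvx}$ is nondecreasing, since its derivative is $\operatorname{Var}(\mu_1\mid X_1=x)/\sigma^2$. For $t_{\rm fix}$, use the concave function $I=\Phi'\circ\Phi^{-1}$. Jensen's inequality gives

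$$
\sigma F'(x)=E\,I\big[\Phi\{(x-\mu_1)/\sigma\}\big]\le I\{F(x)\},
$$

so $t_{\rm fix}'\ge0$. Thus $\pi_{\mathcal K}$ has quantile function $t_{\mathcal K}\circ F^{-1}$ in both cases. In particular,

$$
\mathcal L_{\pi_{\rm fix}}=\mathcal L_F-\mathcal L_{N(0,\sigma^2)} .
$$

Both laws have mean zero and finite variance. They are nondegenerate because $\operatorname{Cov}\{t_{\rm cvx}(X_1),X_1\}=V_\pi>0$ and $F\ne N(0,\sigma^2)$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(M\Sigma_DM)$, and put $H=M-\Pi$. Then $HW_D=0$ almost surely, so $HY=HX$. Moreover,

$$
E\|\Pi X\|^2=(V_\pi+\sigma^2)\operatorname{rank}(\Pi)/G\to0 .
$$

It follows that $\|HX-X\|\to_p0$. Likewise, $\|Hu-u\|\to_p0$.

Let $S_j$ index the $j$ largest coordinates of $X$. Uniformly over $0\le j\le G$,

$$
\begin{aligned}
\|\Pi\mathbf 1_{S_j}\|&=o_p(1),\\
\langle\mathbf 1_{S_j},HX\rangle&=\mathcal L_F(j/G)+o_p(1),\\
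\langle\mathbf 1_{S_j},\eta\rangle&=\mathcal L_{\pi_{\rm cvx}}(j/G)+o_p(1).
\end{aligned} \tag{9}
$$

To verify this, first take $j=\lfloor pG\rfloor$ for fixed $p\in(0,1)$. The set $S_j$ is a uniformly random subset of size $j$. Its indicator has covariance $j(G-j)M/\{G(G-1)\}$ and $\Pi\mathbf 1=0$, so $E\|\Pi\mathbf 1_{S_j}\|^2\le\operatorname{rank}(\Pi)/G$. This gives the first line.

The set $S_j$ differs from $\{g:X_g>F^{-1}(1-p)\}$ in $o_p(G)$ indices. The law of large numbers and Cauchy–Schwarz give the other two lines. Uniformity follows by using a finite grid of values of $p$, because $\|\mathbf 1_{S_j}-\mathbf 1_{S_l}\|^2=|j-l|/G$ and $\|X\|+\|\eta\|=O_p(1)$.

By Lemma A.3 and uniform continuity of $\mathcal L_{\pi_{\mathcal K}}$, part (ii) follows once we construct valid regions satisfying

$$
\inf_{x\in C}\ \min_{0\le j\le G}\big\{\mathcal L_x(j/G)-\mathcal L_{\pi_{\mathcal K}}(j/G)\big\}\ge-o_p(1). \tag{10}
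$$

**Part (ii), fixed shape.** Define

$$
K=\Big\{z\in\operatorname{range}(M):\ \max_j\big[\mathcal L_{Hz}(j/G)-\mathcal L_{N(0,\sigma^2)}(j/G)\big]\le c_1,\ \ \|\Pi z\|\le c_2\Big\}.
$$

Here $c_1$ and $c_2$ are the $(1-\alpha/2)$-quantiles of the two displayed statistics at $z=Z$. The region $Y-K$ is valid.

The empirical law of $HZ=Hu$ converges in probability to $N(0,\sigma^2)$ in $\mathcal W_2$, so $c_1\to0$. Also $E\|Z\|^2=O(1)$, so $c_2=O(1)$ and $\|Y\|=O_p(1)$. For $x=Y-z$ with $z\in K$,

$$
\langle\mathbf 1_{S_j},x\rangle
=\langle\mathbf 1_{S_j},HX\rangle-\langle\mathbf 1_{S_j},Hz\rangle+\langle\Pi\mathbf 1_{S_j},\Pi(Y-z)\rangle .
$$

By (4) and (9), this is at least $\mathcal L_F(j/G)-\mathcal L_{N(0,\sigma^2)}(j/G)-o_p(1)$, uniformly in $z$ and $j$. This proves (10).

**Part (ii), convex region.** Draw $\xi\sim N(0,\sigma^2I)$ independently and put $h=G^{-1/4}$. Rank the groups by

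$$
\widetilde X=H(\widehat\tau+h\xi)=H(\mu+u+h\xi),
$$

breaking ties by index. Let $\widehat S_j$ contain the top $j$ groups. Put $Y'=M(\widehat\tau-\xi/h)$, so that

$$
Y'-\eta=M(u-\xi/h-W_D).
$$

The Gaussian vectors $u+h\xi$ and $u-\xi/h$ are uncorrelated. Hence $Y'-\eta$ is independent of the ranking and has a known law, for every $\mu$.

Let $\widehat c$ be the conditional $(1-\alpha)$-quantile, given the ranking, of

$$
T=\max_j|\langle\mathbf 1_{\widehat S_j},Y'-\eta\rangle| .
$$

The region

$$
C=\Big\{x\in\operatorname{range}(M):\max_j|\langle\mathbf 1_{\widehat S_j},Y'-x\rangle|\le\widehat c\Big\}
$$

is convex and valid.

We have $\|\widetilde X-X\|\to_p0$, and $F$ is continuous. For each fixed threshold, the sets where $\widetilde X$ and $X$ exceed it therefore differ in $o_p(G)$ indices. The grid argument used for (9) yields

$$
\max_j\|\mathbf 1_{\widehat S_j}-\mathbf 1_{S_j}\|\to_p0,
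$$

so (9) also holds with $\widehat S_j$ in place of $S_j$.

Apply Doob's inequality to the partial sums of $u-\xi/h$, and Cauchy–Schwarz to $MW_D=\Pi W_D$. This gives

$$
E(T\mid\text{ranking})\le4\sigma\sqrt{\frac{1+h^{-2}}G}
+\max_j\|\Pi\mathbf 1_{\widehat S_j}\|\sqrt{\frac{\operatorname{tr}\Sigma_D}G}\ \to_p\ 0 .
$$

By Markov's inequality, $T$ and $\widehat c$ tend to zero in probability. Every $x\in C$ satisfies

$$
\langle\mathbf 1_{\widehat S_j},x\rangle\ge\langle\mathbf 1_{\widehat S_j},\eta\rangle-T-\widehat c .
$$

Equations (4) and (9) now give (10).

**Part (iii).** Apply Lemma A.2 to the observation $HY=H\eta+Hu$. Denote the resulting statistics by $\widehat V_H$ and $\Delta_H$. For this observation, $s\to\sigma^2$, $\lambda\to0$ and $f\to0$. Since $\|HY\|^2\to_pV_\pi+\sigma^2$, we have $\widehat V_H\to_pV_\pi$ and $\Delta_H\to_p0$. By (3), the region

$$
C_0=\big\{x\in\operatorname{range}(M):\ |\|Hx\|^2-\widehat V_H|\le\Delta_H,\ \ |\langle HY,x\rangle-\widehat V_H|\le\Delta_H\big\} \tag{11}
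$$

is valid. It satisfies $L(C_0)\ge\widehat V_H-\Delta_H\to_pV_\pi$. ∎

### B.3 Proof of Theorem 3

Put $p=V_\pi\sigma^2/(V_\pi+\sigma^2)$ and $d=G-1$.

**Part (i).** We may assume $\varepsilon<pe^{-2\gamma}$. Set $y=pe^{-2\gamma}-\varepsilon/2$. For each nonempty convex piece, let $x_j$ be the point of its closure nearest the origin.

Suppose $\eta\in C$, $L(C)>L_\gamma+\varepsilon$ and $\|\eta\|^2\le V_\pi+\varepsilon/2$. Applying (1) to a piece containing $\eta$ gives

$$
\min_j\|\eta-x_j\|^2\le y. \tag{12}
$$

Since $\|\eta\|^2\to_pV_\pi$, it suffices to show that (12) has probability tending to zero.

Condition on $X$, $W_D$ and the auxiliary randomness. The $x_j$ are then fixed, and $\eta\sim N(m,pM)$ with $m=Mt_{\rm cvx}(X)$. For fixed $\delta\in(0,1)$, the event $\|\eta-m\|^2\ge(1-\delta)p$ has probability tending to one. On that set, the density of $\eta$ with respect to Euclidean volume on $\operatorname{range}(M)$ is at most

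$$
(2\pi p)^{-d/2}\exp\{-(1-\delta)G/2\}.
$$

Here and in the next bound, $2\pi$ is the numerical constant. Each ball in (12) has Euclidean radius $\sqrt{Gy}$ and volume at most $(2\pi eGy/d)^{d/2}$. The probability of (12) is thus at most

$$
o(1)+\exp\Big[G\Big\{\gamma+\tfrac12\log(y/p)+\tfrac\delta2+o(1)\Big\}\Big].
$$

Because $y<pe^{-2\gamma}$, this tends to zero for sufficiently small $\delta$.

**Part (ii).** The case $\gamma=0$ follows from Theorem 2(ii). Let $\gamma>0$, and start from $C_0$ in (11). For $x\in C_0$, let $x_\parallel$ be its coordinate along $HY/\|HY\|$. Let $x_\perp$ be the component of $Hx$ orthogonal to $HY$. Uniformly over $C_0$,

$$
x_\parallel=\frac{V_\pi}{\sqrt{V_\pi+\sigma^2}}+o_p(1)=\sqrt{V_\pi-p}+o_p(1),
\qquad
\|x_\perp\|^2=p+o_p(1).
$$

We use the covering theorem of Wyner (1967). For fixed $\theta\in(0,\pi/2)$, the unit sphere of $\mathbb R^n$ can be covered by $\exp\{-n\log\sin\theta+o(n)\}$ caps of angular radius $\theta$.

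The space containing $x_\perp$ has dimension $G-o(G)$. For large $G$, its unit sphere can therefore be covered by at most $e^{\gamma G}$ caps of radius $\theta_G$, where $\sin\theta_G\downarrow e^{-\gamma}$ sufficiently slowly. Let $a_j$ be their centers and define

$$
C=\bigcup_j\operatorname{conv}\big\{x\in C_0:\langle a_j,x\rangle\ge\|x_\perp\|\cos\theta_G\big\}.
$$

This region contains $C_0$, so it is valid. Linear inequalities are preserved by convex hulls. Every point of the $j$th piece therefore satisfies

$$
x_\parallel\ge\sqrt{V_\pi-p}-o_p(1),\qquad
\langle a_j,x\rangle\ge\sqrt p\cos\theta_G-o_p(1),
$$

uniformly in $j$. The two directions are orthogonal, so

$$
L(C)\ge V_\pi-p+p\cos^2\theta_G-o_p(1)=L_\gamma-o_p(1).\qquad∎
$$
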